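\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\thv}{\bm{\theta}}
\newcommand{\lav}{\bm{\lambda}}
\newcommand{\phv}{\bm{\phi}}
\newcommand{\xiv}{\bm{\xi}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\mv}{\mathbf{m}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
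\newcommand{\Am}{\mathbf{A}}
\newcommand{\Dm}{\mathbf{D}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Lm}{\mathbf{L}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\tr}{{\sf T}}
\newcommand{\rega}{{\rm regret}_{\rm a}}
\newcommand{\regd}{{\rm regret}_{\rm d}}
\newcommand{\regn}{{\rm regret}_{\rm n}}

\begin{document}

\title{Distributed Online Learning with Multiple Kernels:\\ A Short Analysis and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit DOMKL, the decentralized multiple kernel learning algorithm of Chae and Hong. Their main theorem asserts that, over $T$ time slots, each learner has consensus violation $\Oc(\sqrt T)$ and regret $\Oc(\sqrt T)$ on its own data. We give a short proof of the first assertion, in a stronger form. The second assertion is false, so the theorem cannot be proved in full: on two learners satisfying all of its assumptions, the regret can be $T/4+\Oc(\sqrt T)$. Indeed, no online algorithm has both guarantees. We then prove two corrected accuracy bounds of order $\sqrt T$. The original bound holds in expectation, on every connected graph, when samples are assigned to learners at random. For arbitrary data, a bound on the network-wide loss holds if the graph is complete or the kernel weights are computed by message passing. All the bounds come from one observation: the algorithm's multiplier iteration splits into a gradient descent and first-order complex recursions that contract.
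\end{abstract}

\section{Introduction}\label{sec:intro}

Devices in a sensor or Internet-of-Things network often need to learn one nonlinear function from separate data streams, without a server and without exchanging samples. Kernel methods suit this task, because random features \cite{rahimi} reduce a kernel function to a parameter vector of fixed length. When a good kernel is not known beforehand, one can train a model for each kernel in a dictionary and combine the models by the Hedge algorithm \cite{freund,shen}.

Chae and Hong \cite{chae} carried this approach over to decentralized networks. Their single-kernel algorithm, DOKL, uses the online alternating direction method of multipliers (ADMM) of \cite{wang}. Their multiple-kernel algorithm, DOMKL, adds a Hedge step driven by the losses in each neighborhood. The main result \cite[Theorem 2]{chae} claims $\Oc(\sqrt T)$ bounds on the accuracy regret and the consensus violation of every learner. Its argument rests on a primal-dual inequality with three telescoping potentials and on two facts imported from \cite{wang}. We know of no independent proof.

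The closest later results concern other algorithms, and losses summed over the network. Xu \emph{et al.} \cite{xu} treat a linearized ADMM with one kernel. Ortega and Jafarkhani \cite{ortega} treat a gossip algorithm with several kernels. They follow the standard plan of comparing each learner with the network average, as in \cite{duchi} and, for an online ADMM with averaging steps, in \cite{hosseini}. We follow that plan too. Writing decentralized ADMM with the signed and signless Laplacians is taken from Shi \emph{et al.} \cite{shi}. Fran\c{c}a and Bento \cite{franca} studied its spectrum for quadratic objectives, and Falsone \emph{et al.} \cite{falsone} viewed the consensus error of an ADMM variant as a stable linear system. Our contributions are the following.
\begin{itemize}
\item We reduce the ADMM step of DOMKL to the recursion $(1-{\rm i}\omega)\xiv_{t+1}=\xiv_t+\Oc(1/\sqrt T)$. Since $|1-{\rm i}\omega|>1$, every learner stays within $\Oc(1/\sqrt T)$ of a single gradient descent trajectory. This replaces the primal-dual inequality, and no result about ADMM is quoted.
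\item We deduce the consensus half of \cite[Theorem 2]{chae} from the triangle inequality. For one kernel, the bound improves from $\Oc(\sqrt T)$ to $\Oc(1)$.
\item We disprove the accuracy half. Changing the algorithm does not rescue the statement, and neither does summing the losses over the learners.
\item We prove the accuracy half for randomly assigned data, and a network-wide version for arbitrary data on complete graphs or with message-passing weights. Neither needs the assumption of \cite{chae} that neighboring weights are close.
\end{itemize}

Section~\ref{sec:pre} fixes the model and Section~\ref{sec:methods} recalls the algorithms. The upper bounds are in Section~\ref{sec:TA}. The counterexamples, which the upper bounds do not use, are in Section~\ref{sec:counter}. Section~\ref{sec:con} concludes.

\emph{Notations:} We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean norm of a real or complex vector, $\one$ for the all-ones vector, and ${\rm i}=\sqrt{-1}$. Learners are indexed by $j,k,\ell$, time slots by $t,\tau$, and kernels by $p$. Constants in $\Oc(\cdot)$ may depend on the graph, the number of kernels, and the constants in the assumptions and the tuning, but never on $t$ or $T$. References to \cite{chae} are to its arXiv version.

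\section{Preliminaries}\label{sec:pre}

The learners are the nodes of a connected undirected graph on $[K]$, with $K\ge2$. Learner $k$ has neighbor set $\Nc_k$, and $\Jc_k=\Nc_k\cup\{k\}$. At time $t\in[T]$ it holds a function $f_{k,t}$ computed from earlier data. It then receives $(\xv_{k,t},y_{k,t})$ and suffers the loss $\Lc(f_{k,t}(\xv_{k,t}),y_{k,t})$.

Each kernel $p\in[P]$ is represented by a feature map shared by all learners:
\[
\zv_p(\xv)=\frac1{\sqrt M}\big[\sin\vv_{p,1}^\tr\xv,\dots,\sin\vv_{p,M}^\tr\xv,\ \cos\vv_{p,1}^\tr\xv,\dots,\cos\vv_{p,M}^\tr\xv\big]^\tr .
\]
The frequencies $\vv_{p,i}$ are drawn once from the Fourier transform of the kernel and are then held fixed. Note that $\|\zv_p(\xv)\|=1$. The local and network losses of $\thv\in\RR^{2M}$ are
\[
\Lc_{k,t,p}(\thv)=\Lc(\thv^\tr\zv_p(\xv_{k,t}),y_{k,t}),\qquad F_{t,p}(\thv)=\frac1K\sum_{k=1}^K\Lc_{k,t,p}(\thv).
\]
The comparator $\thv_p^\star$ is the best common parameter in hindsight, that is, the minimizer of $\sum_tF_{t,p}$ (of least norm, if there are several).

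\section{Methods}\label{sec:methods}

All the algorithms in this section are from \cite{chae}. The theorems there set the three hyper-parameters $\rho,\eta_l,\eta_g$ to a common value of order $\sqrt T$. We call this value $\eta=\Theta(\sqrt T)$.

\subsection{DOKL}

Fix a kernel and omit its index. Starting from $\thv_{k,1}=\lav_{k,1}=\zero$, learner $k$ computes
\begin{align}
\thv_{k,t+1}&=\argmin_{\thv\in\RR^{2M}}\ \Lc_{k,t}(\thv)+\lav_{k,t}^\tr\thv+\frac\eta2\sum_{\ell\in\Nc_k}\Big\|\thv-\frac{\thv_{k,t}+\thv_{\ell,t}}2\Big\|^2+\frac\eta2\|\thv-\thv_{k,t}\|^2,\label{eq:primal}\\
\lav_{k,t+1}&=\lav_{k,t}+\frac\eta2\sum_{\ell\in\Nc_k}(\thv_{k,t+1}-\thv_{\ell,t+1}),\label{eq:dual}
\end{align}
and predicts with $f_{k,t}(\xv)=\thv_{k,t}^\tr\zv(\xv)$.

\subsection{DOMKL}

DOMKL runs DOKL separately for each kernel $p$, producing parameters $\thv_{k,t,p}$ and losses $h_{k,t,p}=\Lc_{k,t,p}(\thv_{k,t,p})$. Let $w_{k,t,p}=\exp(-\frac1\eta\sum_{1\le\tau<t}h_{k,\tau,p})$. The prediction is
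\begin{equation}\label{eq:weights}
f_{k,t}(\xv)=\sum_{p=1}^Pq_{k,t,p}\,\thv_{k,t,p}^\tr\zv_p(\xv),\qquad q_{k,t,p}\propto\prod_{j\in\Jc_k}w_{j,t,p},
\end{equation}
where the weights are normalized to sum to one over $p$. We write $\qv_{k,t},\hv_{k,t}\in\RR^P$ for the vectors of weights and losses. DOKL is the case $P=1$.

On a tree, \cite[Remark 3]{chae} proposes an alternative rule. In each slot a learner sends to each neighbor its own $w$, multiplied by the previous messages from its other neighbors. This yields the \emph{message-passing weights}
\begin{equation}\label{eq:mp}
q_{k,t,p}\propto\prod_{j=1}^Kw_{j,\,t-d(j,k),\,p},
\end{equation}
where $d$ is the distance in the tree. The rule can be run on a spanning tree of any connected graph. DOMKL uses \eqref{eq:weights} unless we say otherwise.

\section{Regret Analysis}\label{sec:TA}

The accuracy regret and the consensus violation in \cite[Theorem 2]{chae} are
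\begin{align*}
\rega^k(T)&=\sum_{t=1}^T\Lc(f_{k,t}(\xv_{k,t}),y_{k,t})-\min_p\sum_{t=1}^T\Lc_{k,t,p}(\thv_p^\star),\\
\regd^k(T)&=\sum_{t=1}^T\Big[\sum_{\ell\in\Nc_k}\big(f_{k,t}(\xv_{k,t})-f_{\ell,t}(\xv_{k,t})\big)\Big]^2.
\end{align*}
We also use the customary network regret, which tests the function of learner $k$ on everyone's data:
\[
\regn^k(T)=\sum_{t=1}^T\frac1K\sum_{j=1}^K\Lc(f_{k,t}(\xv_{j,t}),y_{j,t})-\min_p\sum_{t=1}^TF_{t,p}(\thv_p^\star).
\]
Let $\Bc=\{\thv:\|\thv\|^2\le C\}$, and let $\epsilon_t$ be the maximum of $|q_{k,t,p}-q_{\ell,t,p}|$ over all kernels $p$ and edges $\{k,\ell\}$. The assumptions of \cite{chae} are:
\begin{itemize}
\item \textbf{(a1)} Each $\Lc_{k,t,p}$ is convex and differentiable. On $\Bc$ it takes values in $[0,L_u]$ and satisfies $\|\nabla\Lc_{k,t,p}\|^2\le G$.
\item \textbf{(a2)} The iterates $\thv_{k,t,p}$ and the comparators $\thv_p^\star$ lie in $\Bc$.
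\item \textbf{(a3)} $h_{k,t,p}-\Lc_{k,t,p}(\thv_p^\star)\ge-B$ for a constant $B$.
\item \textbf{(a4)} $\sum_{t=1}^T\epsilon_t^2=\Oc(\sqrt T)$.
\end{itemize}
Under these assumptions, \cite[Theorem 2]{chae} claims that $\rega^k(T)\le\Oc(\sqrt T)$ and $\regd^k(T)\le\Oc(\sqrt T)$ for every $k$.

\begin{remark}
We have made two conventions of \cite{chae} explicit. The bound on $\thv_p^\star$ is used in the proofs there. The bounds in (a1) must refer to a bounded set, since a bounded convex function on $\RR^{2M}$ is constant; with constant losses all iterates and all regrets are zero, and the claim says nothing. Note also that (a3) follows from (a1) and (a2), with $B=L_u$.
\end{remark}

One of our bounds uses a further condition, which is not in \cite{chae}:
\begin{itemize}
\item \textbf{(a5)} The $K$ samples of each time slot are arbitrary but fixed in advance. They are assigned to the learners by uniformly random permutations, independent across slots.
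\end{itemize}
In this setting (a1) and (a2) are required almost surely. By conditioning on the unordered samples of each slot, (a5) covers independent data whose distribution may depend on $t$ but not on $k$.

\begin{theorem}\label{thm1}
Under (a1) and (a2), DOKL satisfies $\regn^k(T)\le\Oc(\sqrt T)$ and $\regd^k(T)=\Oc(1)$ for every learner $k$.
\end{theorem}

\begin{theorem}\label{thm2}
Under (a1) and (a2), DOMKL satisfies the following for every learner $k$.
\begin{itemize}
\item[(a)] $\regd^k(T)=\Oc(1+\sum_t\epsilon_t^2)$. In particular, $\regd^k(T)=\Oc(\sqrt T)$ under (a4).
\item[(b)] Under (a5), $\EE[\rega^k(T)]\le\Oc(\sqrt T)$.
\item[(c)] If the graph is complete, or if the weights \eqref{eq:mp} are used, then $\regn^k(T)\le\Oc(\sqrt T)$ and $\regd^k(T)=\Oc(1)$.
\end{itemize}
\end{theorem}

Part (a) contains the consensus half of \cite[Theorem 2]{chae}. Parts (b) and (c) replace its accuracy half. The proofs are given in the next two subsections.

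\subsection{Proof of Theorem \ref{thm1}}

Omit the kernel index, and set
\[
N=\sum_k|\Jc_k|,\quad \mv_t=\frac1N\sum_k|\Jc_k|\,\thv_{k,t},\quad \gv_{k,t}=\nabla\Lc_{k,t}(\thv_{k,t+1}),\quad \bar\gv_t=\frac1K\sum_k\gv_{k,t},\quad\alpha=\frac K{N\eta}.
\]
The following lemma is all that we need about ADMM.

\begin{lemma}\label{lem1}
Let the losses be convex and differentiable, with $\|\gv_{k,t}\|\le\Gamma$ for all $k$ and $t\in[T]$. Then, for a constant $c$ depending only on the graph,
\[
\mv_{t+1}=\mv_t-\alpha\bar\gv_t,\qquad \max\big\{\|\thv_{k,t}-\mv_t\|,\ \|\thv_{k,t+1}-\mv_t\|\big\}\le\frac{c\,\Gamma}\eta .
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:lem1}.\end{IEEEproof}

By (a1) and (a2), the lemma applies with $\Gamma=\sqrt G$. Also $\mv_t\in\Bc$, and the losses are $\sqrt G$-Lipschitz on $\Bc$.

\emph{(a) Learning accuracy:} Convexity at $\thv_{j,t+1}$ gives $\Lc_{j,t}(\thv_{j,t+1})-\Lc_{j,t}(\thv^\star)\le\langle\gv_{j,t},\thv_{j,t+1}-\thv^\star\rangle$. Replace $\thv_{j,t+1}$ by $\mv_t$ on both sides, at a cost of $\Oc(1/\eta)$, and average over $j$:
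\begin{align*}
F_t(\mv_t)-F_t(\thv^\star)&\le\langle\bar\gv_t,\mv_t-\thv^\star\rangle+\Oc(1/\eta)\\
&=\frac{\|\mv_t-\thv^\star\|^2-\|\mv_{t+1}-\thv^\star\|^2}{2\alpha}+\frac\alpha2\|\bar\gv_t\|^2+\Oc(1/\eta).
\end{align*}
This telescopes as in Zinkevich's analysis of gradient descent \cite{zinkevich}, so
\begin{equation}\label{eq:ogd}
\sum_{t=1}^T\big(F_t(\mv_t)-F_t(\thv^\star)\big)\le\Oc(\eta+T/\eta)=\Oc(\sqrt T).
\end{equation}
Replacing $\mv_t$ by $\thv_{k,t}$ costs another $\Oc(T/\eta)$.

\emph{(b) Consensus violation:} By Lemma~\ref{lem1} and $\|\zv(\xv)\|=1$, each of the $T$ terms of $\regd^k(T)$ is $\Oc(1/\eta^2)=\Oc(1/T)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm2}}

Let $\mv_{t,p}$ be the average $\mv_t$ for kernel $p$. We use the classical Hedge bound \cite{freund} in the following form.

\begin{lemma}\label{lem2}
Let $\cv_1,\dots,\cv_T\in[0,b]^P$, and let $\qv_t$ be the probability vector with $q_{t,p}\propto\exp(-\frac1\eta\sum_{\tau<t}c_{\tau,p})$. Then, for every $p$,
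\[
\sum_{t=1}^T\langle\qv_t,\cv_t\rangle\le\sum_{t=1}^Tc_{t,p}+\eta\log P+\frac{Tb^2}{2\eta}.
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:lem2}.\end{IEEEproof}

\emph{(a) Consensus violation:} For $\ell\in\Nc_k$ and any $\xv$, Lemma~\ref{lem1} gives
\[
|f_{k,t}(\xv)-f_{\ell,t}(\xv)|\le\sum_pq_{k,t,p}\|\thv_{k,t,p}-\thv_{\ell,t,p}\|+\sum_p|q_{k,t,p}-q_{\ell,t,p}|\,\|\thv_{\ell,t,p}\|=\Oc(1/\eta+\epsilon_t).
\]
Sum over $\ell$, square, and sum over $t$. This argument applies to either weight rule.

\emph{(b) Learning accuracy under random assignment:} Put $e_{j,t,p}=\Lc_{j,t,p}-F_{t,p}$. By Lemma~\ref{lem1},
\begin{equation}\label{eq:split}
h_{j,t,p}=F_{t,p}(\mv_{t,p})+e_{j,t,p}(\mv_{t,p})+\Oc(1/\eta).
\end{equation}
Fix $k$. Let $\Delta$ be the largest absolute value, over all $j$ and $p$, of the sums
\[
\sum_t\sum_{p'}q_{k,t,p'}\,e_{j,t,p'}(\mv_{t,p'}),\qquad\sum_te_{j,t,p}(\mv_{t,p}),\qquad\sum_te_{j,t,p}(\thv_p^\star).
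\]
Under (a5), $F_{t,p}$ and $\thv_p^\star$ are deterministic, and $\qv_{k,t}$ and $\mv_{t,p}$ depend only on the permutations before time $t$. Given those permutations, $e_{j,t,p}(\thv)$ has mean zero for each $\thv$. Each sum is therefore a martingale with increments bounded by $L_u$, and has second moment at most $TL_u^2$. There are $K(2P+1)$ sums, so $\EE[\Delta]=\Oc(\sqrt T)$.

Write $\lesssim$ for an inequality up to an additive $\Oc(\sqrt T+\Delta)$, and let $\cv_t=\sum_{j\in\Jc_k}\hv_{j,t}$. For every $p$,
\begin{align*}
\sum_t\Lc(f_{k,t}(\xv_{k,t}),y_{k,t})&\le\sum_t\langle\qv_{k,t},\hv_{k,t}\rangle&&\text{by convexity}\\
&\lesssim\frac1{|\Jc_k|}\sum_t\langle\qv_{k,t},\cv_t\rangle&&\text{by \eqref{eq:split}}\\
&\lesssim\frac1{|\Jc_k|}\sum_tc_{t,p}\ \lesssim\ \sum_tF_{t,p}(\mv_{t,p})&&\text{by Lemma~\ref{lem2}, then \eqref{eq:split}}\\
&\lesssim\sum_tF_{t,p}(\thv_p^\star)\ \lesssim\ \sum_t\Lc_{k,t,p}(\thv_p^\star)&&\text{by \eqref{eq:ogd}, then the definition of $\Delta$.}
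\end{align*}
Thus $\rega^k(T)\le\Oc(\sqrt T+\Delta)$ for every assignment, and we take expectations.

\emph{(c) Learning accuracy for arbitrary data:} Now let $\cv_t=\sum_{j=1}^K\hv_{j,t}$, so that $c_{t,p}/K=F_{t,p}(\mv_{t,p})+\Oc(1/\eta)$. Let $\qv_t$ be the corresponding weights in Lemma~\ref{lem2}. On a complete graph $\qv_{k,t}=\qv_t$. Under \eqref{eq:mp}, the delays omit at most $K^2$ losses, which multiplies each unnormalized weight by a factor in $[1,e^{K^2L_u/\eta}]$. In both cases $\qv_{k,t}=\qv_t+\Oc(1/\eta)$. Hence $\epsilon_t=\Oc(1/\eta)$, and (a) gives $\regd^k(T)=\Oc(1)$. By convexity and Lemma~\ref{lem1},
\[
\frac1K\sum_j\Lc(f_{k,t}(\xv_{j,t}),y_{j,t})\le\sum_pq_{k,t,p}F_{t,p}(\thv_{k,t,p})=\frac1K\langle\qv_t,\cv_t\rangle+\Oc(1/\eta).
\]
Sum over $t$, and apply Lemma~\ref{lem2} and then \eqref{eq:ogd}. \hfill$\blacksquare$

\section{Counterexamples}\label{sec:counter}

We now show that (a1)--(a4) alone imply no sublinear accuracy bound. We use the quadratic loss $\Lc(\hat y,y)=(\hat y-y)^2$, as the experiments of \cite{chae} do. Labels lie in $[-1,1]$, and $T$ is large and even. Call a dataset \emph{admissible} if the run of DOMKL on it satisfies (a1)--(a4) with constants independent of $T$.

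\begin{theorem}\label{thm3}
\mbox{}
\begin{itemize}
\item[(a)] For $K=2$ and $P=1$, there is an admissible dataset on which DOMKL has $\rega^1(T)=T/4+\Oc(\sqrt T)$.
\item[(b)] For $K=2$ and $P=1$, there are two admissible datasets such that no online algorithm has $\rega^k(T)\le o(T)$ and $\regd^k(T)=o(T)$ for both learners on both datasets.
\item[(c)] For a tree with $K=6$ and for $P=2$, there is an admissible dataset on which DOMKL has $\regn^k(T)=T/9+\Oc(\sqrt T)$ for every $k$.
\end{itemize}
\end{theorem}

Part (a) refutes the accuracy claims of both Theorem 1 and Theorem 2 of \cite{chae}. The examples use the fact that DOKL follows the current mean label.

\begin{lemma}\label{lem3}
Suppose that $\zv_p(\xv_{k,t})=s_k\zv$ for a fixed unit vector $\zv$ and signs $s_k\in\{\pm1\}$. Suppose also that $\mu_t=\frac1K\sum_ks_ky_{k,t}$ changes value at most once. Then, for large $T$, we have $\thv_{k,t,p}=a_{k,t}\zv$ with $|a_{k,t}|\le2$ and $\sum_{t=1}^T|a_{k,t}-\mu_t|=\Oc(\sqrt T)$.
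\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:lem3}.\end{IEEEproof}

In the setting of the lemma, $\thv_p^\star=(\frac1T\sum_t\mu_t)\zv$. Hence (a1)--(a3) hold with $C=4$, $L_u=B=9$ and $G=36$, and only (a4) remains to be checked.

\subsection{Two Learners: Proof of Theorem \ref{thm3}(a) and (b)}

Both learners always receive the same input, with feature vector $\zv$. For $\sigma\in\{\pm1\}$, let the dataset $\mathcal D_\sigma$ have labels
\[
y_{1,t}=0,\qquad y_{2,t}=\begin{cases}1,&t\le T/2,\\ \sigma,&t>T/2.\end{cases}
\]
Lemma~\ref{lem3} applies and $\epsilon_t=0$, so both datasets are admissible.

\emph{(a)} On $\mathcal D_{-1}$ we have $\thv^\star=\zero$, which is also optimal for each learner separately. It gives learner 1 zero loss. But $\mu_t=\pm\frac12$, so Lemma~\ref{lem3} gives $\rega^1(T)=\sum_ta_{1,t}^2=T/4+\Oc(\sqrt T)$.

\emph{(b)} We use two continuations of a common past, a device familiar from \cite{mannor}. Let $a_{k,t}$ be the predictions of any online algorithm. For $t\le T/2$ they are the same on both datasets (use the same seed if the algorithm is randomized). On $\mathcal D_{-1}$,
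\[
\rega^1(T)\ge\sum_{t\le T/2}a_{1,t}^2 .
\]
On $\mathcal D_{+1}$ the comparator predicts $\frac12$. The identity $a^2+(b-1)^2-\frac12=(a-\frac12)^2+(b-\frac12)^2+(a-b)$ and the Cauchy--Schwarz inequality give
\[
\rega^1(T)+\rega^2(T)+\sqrt{T\,\regd^1(T)}\ge\sum_{t\le T/2}\big(a_{1,t}-\tfrac12\big)^2 .
\]
Since $a^2+(a-\frac12)^2\ge\frac18$, the two left-hand sides add up to at least $T/16$. \hfill$\blacksquare$

\begin{remark}
The example locates an error in \cite[Appendix B]{chae}. For two learners, that proof uses
\[
\big\langle\lav_{k,t+1},\ \thv^\star-\tfrac12(\thv_{1,t+1}+\thv_{2,t+1})\big\rangle\le0
\]
for each $k$ separately. As $\lav_{1,t+1}=-\lav_{2,t+1}$, these two quantities sum to zero, but one of them can be positive. On $\mathcal D_{-1}$ we have $\thv_{1,2}=\zero$ and $\thv_{2,2}=\zv/(1+\eta)$, so for $k=t=1$ the left-hand side is $\eta/(4(1+\eta)^2)>0$.
\end{remark}

\subsection{Six Learners: Proof of Theorem \ref{thm3}(c)}

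Take two adjacent hubs and attach two leaves to each. Choose inputs $\xv,\xv'$ with $\zv_1(\xv')=\zv_1(\xv)$ and $\zv_2(\xv')=-\zv_2(\xv)$. For Gaussian kernels on $\RR^{2M}$ such inputs exist almost surely, because the $2M$ frequencies are linearly independent: take $\xv=\zero$ and solve $\vv_{1,i}^\tr\xv'=0$, $\vv_{2,i}^\tr\xv'=\pi$ for $i\in[M]$.

The first hub and its leaves always receive $\xv$, with label $-1$ at the hub and $+1$ at the leaves. The second hub and its leaves always receive $\xv'$, with the opposite labels. Lemma~\ref{lem3} applies with $\mu_t=0$ for kernel 1 and $\mu_t=\frac13$ for kernel 2. Up to errors whose absolute values sum to $\Oc(\sqrt T)$, the losses per slot are as follows.
\begin{center}
\begin{tabular}{c|ccccc}
& hub & leaf & sum over $\Jc_{\rm hub}$ & sum over $\Jc_{\rm leaf}$ & network mean\\\hline
kernel 1 & $1$ & $1$ & $4$ & $2$ & $1$\\
kernel 2 & $16/9$ & $4/9$ & $40/9$ & $20/9$ & $8/9$
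\end{tabular}
\end{center}
The network prefers kernel 2, but every neighborhood prefers kernel 1 by at least $2/9$ per slot. By \eqref{eq:weights},
\[
q_{k,t,2}\le\exp\Big(\Oc(1)-\frac{2(t-1)}{9\eta}\Big),\qquad\text{so}\qquad\sum_t\max_kq_{k,t,2}=\Oc(\sqrt T).
\]
Since $\epsilon_t\le\max_kq_{k,t,2}\le1$, assumption (a4) holds. Together with Lemma~\ref{lem3} for kernel 1, the same bound gives $\sum_t(|f_{k,t}(\xv)|+|f_{k,t}(\xv')|)=\Oc(\sqrt T)$. The functions of any learner therefore lose $T+\Oc(\sqrt T)$ on the stream of any learner. The comparator $\thv_2^\star$ loses $8T/9$ on average over the six streams. This proves (c). It also shows that the regret stays linear if each learner is scored on its own stream and the losses are summed. \hfill$\blacksquare$

\section{Conclusion}\label{sec:con}

With hyper-parameters of order $\sqrt T$, the ADMM step of DOMKL is a centralized gradient descent up to an error of $\Oc(1/\sqrt T)$. This gives the consensus guarantee of \cite{chae} directly. It also explains why the accuracy guarantee fails: the learners follow the network's loss, which can lead them away from a function that is good for one of them. The $\Oc(\sqrt T)$ rate is recovered for randomly assigned data, and for the network loss when the kernel weights use the losses of all learners. We leave open which graphs, besides complete ones, have network regret $\Oc(\sqrt T)$ for arbitrary data under the neighborhood rule \eqref{eq:weights}.

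\appendices

\section{Proof of Lemma \ref{lem1}}\label{app:lem1}

Let $\Th_t$ and $\Gm_t$ have rows $\thv_{k,t}^\tr$ and $\gv_{k,t}^\tr$, and let $\Sm_t=\sum_{\tau\le t}\Th_\tau$. With $\Dm$ and $\Am$ the degree and adjacency matrices, put
\[
\Lm=\tfrac12(\Dm-\Am)\succeq0,\qquad\Hm=\Id+\tfrac12(\Dm+\Am)\succeq\Id .
\]
By \eqref{eq:dual}, the multipliers at time $t$ are the rows of $\eta\Lm\Sm_t$. The first-order condition for \eqref{eq:primal} is thus $\Gm_t/\eta+\Lm\Sm_t+(\Id+\Dm)\Th_{t+1}-\Hm\Th_t=\zero$. Since $\Id+\Dm=\Hm+\Lm$, it reads
\begin{equation}\label{eq:matrix}
\Hm(\Th_{t+1}-\Th_t)+\Lm\Sm_{t+1}=-\Gm_t/\eta .
\end{equation}
We have $\one^\tr\Lm=\zero$ and $\one^\tr\Hm\Th_t=N\mv_t^\tr$. Multiplying \eqref{eq:matrix} by $\one^\tr$ gives $\mv_{t+1}=\mv_t-\alpha\bar\gv_t$.

By the spectral theorem, $\RR^K$ has an $\Hm$-orthonormal basis of vectors $\phv$ satisfying $\Lm\phv=\omega^2\Hm\phv$, each with its own $\omega\ge0$. As the graph is connected, one basis vector is $\one/\sqrt N$ and all the others have $\omega>0$. Fix one of the others, and put
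\[
\uv_t=\phv^\tr\Hm\Th_t,\qquad\sv_t=\phv^\tr\Hm\Sm_t,\qquad\xiv_t=\uv_t+{\rm i}\omega\sv_t .
\]
Multiply \eqref{eq:matrix} by $\phv^\tr$ and use $\sv_{t+1}-\uv_{t+1}=\sv_t$. This gives
\[
(1-{\rm i}\omega)\,\xiv_{t+1}=(\uv_{t+1}+\omega^2\sv_{t+1})+{\rm i}\omega(\sv_{t+1}-\uv_{t+1})=\xiv_t-\phv^\tr\Gm_t/\eta .
\]
Here $\xiv_1=\zero$, and $\|\phv^\tr\Gm_t\|\le\sqrt K\,\Gamma$ because $\|\phv\|\le1$. By induction,
\[
\|\uv_t\|\le\|\xiv_t\|\le\frac{\sqrt K\,\Gamma}{\eta\,(\sqrt{1+\omega^2}-1)},\qquad t\le T+1 .
\]
In the expansion $\Th_t=\sum_{\phv}\phv\,(\phv^\tr\Hm\Th_t)$, the term of $\one/\sqrt N$ is $\one\mv_t^\tr$, and we have just bounded the other $K-1$ terms. So $\|\thv_{k,t}-\mv_t\|$ is at most $\Gamma/\eta$ times a constant depending only on the graph. Finally, $\|\mv_{t+1}-\mv_t\|\le\Gamma/\eta$ gives the bound for $\thv_{k,t+1}$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem2}}\label{app:lem2}

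Let $W_t=\sum_p\exp(-\frac1\eta\sum_{\tau<t}c_{\tau,p})$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\log(1+x)\le x$, we get
\[
\log\frac{W_{t+1}}{W_t}=\log\sum_pq_{t,p}e^{-c_{t,p}/\eta}\le-\frac{\langle\qv_t,\cv_t\rangle}\eta+\frac{b^2}{2\eta^2}.
\]
Sum over $t$, and use $W_1=P$ and $\log W_{T+1}\ge-\frac1\eta\sum_tc_{t,p}$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem3}}\label{app:lem3}

First run DOKL with the Huber loss, which at residual $r$ equals $r^2$ if $|r|\le3$ and $6|r|-9$ otherwise. By \eqref{eq:matrix}, all iterates are multiples of $\zv$. Write $\thv_{k,t}=a_{k,t}\zv$ and $\mv_t=b_t\zv$. Lemma~\ref{lem1} applies with $\Gamma=6$, so $a_{k,t}$ and $a_{k,t+1}$ are within $\delta=6c/\eta$ of $b_t$. Take $T$ so large that $\delta\le\frac12$ and $2\alpha\le1$.

Suppose that $|b_t|\le1+\delta$, as holds for $b_1=0$. Then $|a_{k,t+1}|\le2$, so the residual $s_ka_{k,t+1}-y_{k,t}$ lies in $[-3,3]$ and $\gv_{k,t}=2(a_{k,t+1}-s_ky_{k,t})\zv$. The recursion for $\mv_t$ becomes
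\begin{equation}\label{eq:track}
b_{t+1}=(1-2\alpha)b_t+2\alpha(\mu_t+r_t),\qquad r_t=b_t-\frac1K\sum_ka_{k,t+1}\in[-\delta,\delta].
\end{equation}
Hence $|b_{t+1}|\le1+\delta$, and by induction these statements hold for all $t$. In particular, the run satisfies the first-order conditions of \eqref{eq:primal} for the quadratic loss. That problem is strictly convex, so the runs for the two losses coincide.

On an interval that starts at $t_0$ and on which $\mu_t$ is constant, \eqref{eq:track} gives $|b_t-\mu_t|\le3(1-2\alpha)^{t-t_0}+\delta$. At most two such intervals cover $[T]$. Therefore $\sum_t|a_{k,t}-\mu_t|\le3/\alpha+2T\delta=\Oc(\sqrt T)$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{rahimi} A.~Rahimi and B.~Recht, ``Random features for large-scale kernel machines,'' in \emph{Advances in Neural Information Processing Systems}, 2007.

\bibitem{freund} Y.~Freund and R.~E. Schapire, ``A decision-theoretic generalization of on-line learning and an application to boosting,'' \emph{J. Comput. Syst. Sci.}, vol.~55, 1997.

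\bibitem{shen} Y.~Shen, T.~Chen, and G.~B. Giannakis, ``Random feature-based online multi-kernel learning in environments with unknown dynamics,'' \emph{J. Mach. Learn. Res.}, vol.~20, 2019.

\bibitem{chae} J.~Chae and S.~Hong, ``Distributed online learning with multiple kernels,'' arXiv:2102.12733, 2021.

\bibitem{wang} H.~Wang and A.~Banerjee, ``Online alternating direction method,'' in \emph{Proc. ICML}, 2012; longer version, 2013.

\bibitem{xu} P.~Xu, Y.~Wang, X.~Chen, and Z.~Tian, ``QC-ODKLA: Quantized and communication-censored online decentralized kernel learning via linearized ADMM,'' arXiv:2208.02777, 2022.

\bibitem{ortega} T.~Ortega and H.~Jafarkhani, ``Gossiped and quantized online multi-kernel learning,'' arXiv:2301.09848, 2023.

\bibitem{duchi} J.~Duchi, A.~Agarwal, and M.~Wainwright, ``Dual averaging for distributed optimization: Convergence analysis and network scaling,'' arXiv:1005.2012, 2010.

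\bibitem{hosseini} S.~Hosseini, A.~Chapman, and M.~Mesbahi, ``Online distributed ADMM on networks,'' arXiv:1412.7116, 2014.

\bibitem{shi} W.~Shi, Q.~Ling, K.~Yuan, G.~Wu, and W.~Yin, ``On the linear convergence of the ADMM in decentralized consensus optimization,'' arXiv:1307.5561, 2013.

\bibitem{franca} G.~Fran\c{c}a and J.~Bento, ``How is distributed ADMM affected by network topology?'' arXiv:1710.00889, 2017.

\bibitem{falsone} A.~Falsone, I.~Notarnicola, G.~Notarstefano, and M.~Prandini, ``Tracking-ADMM for distributed constraint-coupled optimization,'' arXiv:1907.10860, 2019.

\bibitem{zinkevich} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.

\bibitem{mannor} S.~Mannor, J.~N. Tsitsiklis, and J.~Y. Yu, ``Online learning with sample path constraints,'' \emph{J. Mach. Learn. Res.}, vol.~10, 2009.

\end{thebibliography}

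\end{document}
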